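# Complete Pattern Matching for CorePyPM and its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

CorePyPM is the core calculus of PyPM, a language for recognizing subgraphs in AI compilers. Cutler et al. proved that its backtracking matcher is right whenever it returns. That matcher can, however, get stuck, diverge, or take doubly exponential time on a shared graph. We give a sound matcher that finds a match whenever one exists. Whenever the backtracking matcher returns, ours returns the same answer, in polynomially many operations for patterns of bounded width.

We also determine the fragments on which a sound matcher can always terminate. Assume a finite signature with a constant and an operator of arity at least two, linear guards, and attributes that are finite-state or additive. Let $d$ be the affine dimension of the additive attributes. Matching is undecidable exactly when a fragment has alternates, recursion, and one of three pairs of features: existentials and match constraints; existentials and guards, if $d\ge1$; or match constraints and guards, if $d\ge2$. Our matcher terminates on every other fragment. The main step handles witnesses of unbounded size that do not occur in the input, using tree automata and arithmetic with divisibility.

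## 1 Introduction

An AI compiler can use a specialized kernel only after recognizing the computation that the kernel implements. PyPM [1] lets a programmer describe such computations by patterns, which may be recursive, offer alternatives, and constrain the attributes of tensors. Its core calculus, CorePyPM, has a declarative semantics and a backtracking machine.

The main theorem of [1], *Algorithmic Soundness*, relates the two. A substitution returned by the machine is a valid match, and a report of failure means that no match exists. The theorem says nothing about runs that do not return, and gives no bound on the length of those that do.

We strengthen it to soundness and completeness, with a running-time bound and an exact account of termination. The declarative rules are the main obstacle: they may *invent* a term that occurs nowhere in the input, and then impose recursive and arithmetic conditions on it.

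### Complete Matching, in PyPM and Elsewhere

Logic programming removes many loops by tabling [2]. Tabling suffices as long as variables range over subterms of the input, although care is needed to retain the priority among alternates. It does not decide questions about invented terms.

Tree automata with global constraints can reason about unknown terms that must be equal [3, 4, 5]. CorePyPM adds guards that compare measurements of these terms. We show that, for boundedly many invented terms, one additive measurement is decidable and two independent ones are not. Section 5 gives a fuller comparison.

### Contributions

1. We give a sound and complete matcher for computable attributes. It reproduces every answer of the backtracking machine, in polynomially many operations at bounded width (Theorem 1).
2. For linear guards over finite-state and additive attributes, we classify all 64 combinations of the six optional features as decidable or undecidable. The matcher terminates on all the decidable ones (Theorem 2).
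3. For the same guards and attributes, with $d\le1$, we decide whether an arbitrary pattern has a match that invents at most a given number of terms, whatever their size (Theorem 3).

## 2 The Limits of Backtracking Via Examples

In these examples $c$ is a constant and $\langle\cdot,\cdot\rangle$ is a binary operator.

### 2.1 Divergence and Repeated Work

With the definition $P=P\,\|\,c$, the term $c$ matches $P$, but the machine unfolds the left alternate forever.

Terminating runs can also be very long. Let
$$T=\langle T,T\rangle\,\|\,c\,\|\,c,\qquad u_0=c,\qquad u_{h+1}=\langle u_h,u_h\rangle .$$
For $h\ge1$, the term $\langle u_h,u_1\rangle$ has $h+2$ distinct subterms. Matching it against $\langle T,c\rangle$, the machine tries all $2^{2^h}$ ways to match $T$ before it fails. Our matcher uses $O(h)$ operations.

### 2.2 Blocking

The pattern
$$\mathrm{MatMul}\big(x;\mathsf{guard}(x.\mathrm{rank}=y.\mathrm{rank}),\ y\big)$$
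has a clear declarative meaning. The machine reaches the guard before $y$ is bound, and no transition applies.

### 2.3 Invented Terms

Let $M(x)=c\,\|\,\langle x,M(x)\rangle$, which describes lists of copies of $x$. The pattern $c;(M(x)\approx y)$ matches $c$ whenever $y$ is such a list. Neither variable has to occur in the input. If the list has $j$ entries, then
$$\mathrm{size}(y)-1=j\,(\mathrm{size}(x)+1).$$
A complete matcher must therefore solve divisibility problems, even though guards are linear.

## 3 Theory

### 3.1 Patterns and Matching

Fix a finite signature $\Sigma$ with a constant $c$ and an operator $f_0$ of arity at least two. We write $\langle u,s\rangle$ for $f_0(u,s,c,\dots,c)$. Patterns are given by
$$q::=x\mid f(\bar q)\mid F(\bar q)\mid q\,\|\,q'\mid q;\mathsf{guard}(g)\mid\exists x.q\mid q;(q'\approx x)\mid P(\bar y).$$
Here $x$ is a term variable and $F$ is a function variable.

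An input pattern $p$ comes with finitely many definitions $P(\bar x)=q_P$. The parameters may be of either sort, and include all free variables of $q_P$. This is the lambda-lifted form of the $\mu$-binders of [1]. Subpatterns of $p$ include those of its definitions.

A *fragment* permits some subset of six features: alternates, guards, existentials, match constraints, function variables, and recursion (that is, definitions).

Fix finitely many attributes. Each is a computable partial function from terms to $\mathbb N$ with decidable domain. A guard is a Boolean combination of comparisons $=$ and $<$. Its expressions are built from numerals, attributes of variables or closed terms, addition, and truncated subtraction. A guard is undefined if it mentions an unbound variable or an undefined attribute value.

We call the attributes *standard* if each is of one of two kinds.

* A *finite-state* attribute is determined, including whether it is defined, by the state that a finite deterministic bottom-up tree automaton reaches on the term. We use one automaton for all such attributes, and write $\mathrm{st}(u)$ for its state on $u$.
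* An *additive* attribute satisfies $\alpha(f(\bar u))=\omega_\alpha(f)+\sum_i\alpha(u_i)$, with weights $\omega_\alpha(f)\in\mathbb N$.

Element types, ranks and shapes are finite-state when they are inferred bottom-up and take finitely many values. Size and operator counts are additive.

Let $\vec\alpha(u)$ be the vector of additive attributes of $u$. The *dimension* $d$ is the dimension over $\mathbb Q$ of the affine hull of all these vectors. Size alone gives $d=1$. Separate counts of MatMul and Trans nodes give $d=2$.

#### 3.1.1 Declarative Semantics

A substitution $\sigma$ is a finite map from term variables to terms and from function variables to operators. The judgment $q@\sigma\approx u$ is defined inductively.

| Rule | Conclusion | Premises |
|---|---|---|
| P-Var | $x@\sigma\approx u$ | $\sigma(x)=u$ |
| P-Fun | $f(\bar q)@\sigma\approx f(\bar u)$ | $q_i@\sigma\approx u_i$ for all $i$ |
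| P-Fun-Var | $F(\bar q)@\sigma\approx f(\bar u)$ | $\sigma(F)=f$, equal arities, and $q_i@\sigma\approx u_i$ for all $i$ |
| P-Alt | $(q\Vert q')@\sigma\approx u$ | $q@\sigma\approx u$ or $q'@\sigma\approx u$ |
| P-Guard | $(q;\mathsf{guard}(g))@\sigma\approx u$ | $q@\sigma\approx u$, and $g$ is true under $\sigma$ |
| P-Exists | $(\exists x.q)@\sigma\approx u$ | $q@\sigma[x\mapsto s]\approx u$ for some term $s$ |
| P-MatchConstr | $(q;(q'\approx x))@\sigma\approx u$ | $q@\sigma\approx u$ and $q'@\sigma\approx\sigma(x)$ |
| P-Call | $P(\bar y)@\sigma\approx u$ | $q_P[\bar y/\bar x]@\sigma\approx u$ |

We say that $t$ *matches* $p$ if $p@\sigma\approx t$ for some $\sigma$.

Three facts follow by induction on derivations. Only the values of $\sigma$ on the free variables $\mathrm{fv}(q)$ matter. Extending $\sigma$ preserves a judgment. Finally, when $\sigma(\bar y)$ is defined, derivations for $q[\bar y/\bar x]$ under $\sigma$ correspond to derivations for $q$ under $\sigma[\bar x\mapsto\sigma(\bar y)]$, with the same height and the same choices in P-Exists.

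#### 3.1.2 Algorithmic Semantics

We present the machine of [1] through its *search tree*. A node $(\sigma,k)$ holds a substitution and a list of actions. The root is $(\emptyset,[\mathsf{match}(p,t)])$. A node with $k=[\,]$ is an *accepting* leaf. Otherwise the first action is processed as follows.

| Action | Effect |
|---|---|
| $\mathsf{match}(x,u)$ | Reject if $x$ is bound to another term. Otherwise bind it to $u$ and remove the action. |
| $\mathsf{match}(f(\bar q),u)$ | If $u=f(\bar u)$, replace by the actions $\mathsf{match}(q_i,u_i)$ in order. Otherwise reject. |
| $\mathsf{match}(F(\bar q),f(\bar u))$ | Reject if arities differ or $F$ is bound to another operator. Otherwise bind $F$ to $f$ and replace as above. |
| $\mathsf{match}(q\Vert q',u)$ | Create two children, with $\mathsf{match}(q,u)$ and $\mathsf{match}(q',u)$ respectively. |
| $\mathsf{match}(q;\mathsf{guard}(g),u)$ | Replace by $\mathsf{match}(q,u),\mathsf{guard}(g)$. |
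| $\mathsf{match}(q;(q'\approx x),u)$ | Replace by $\mathsf{match}(q,u),\mathsf{constr}(q',x)$. |
| $\mathsf{match}(\exists x.q,u)$ | Replace by $\mathsf{match}(q[z/x],u),\mathsf{check}(z)$, with $z$ fresh. |
| $\mathsf{match}(P(\bar y),u)$ | Replace by $\mathsf{match}(q_P[\bar y/\bar x],u)$. |
| $\mathsf{guard}(g)$ | Remove if true, reject if false, block if undefined. |
| $\mathsf{check}(x)$ | Remove if $x$ is bound. Otherwise block. |
| $\mathsf{constr}(q,x)$ | Replace by $\mathsf{match}(q,\sigma(x))$ if $x$ is bound. Otherwise block. |

The backtracking machine traverses this tree depth first, from left to right. It succeeds on reaching an accepting leaf, is stuck on reaching a blocked leaf, and fails if it exhausts the tree. We report substitutions restricted to $\mathrm{fv}(p)$.

The printed rule for existentials in [1] does not rename the variable, although its prose calls local variables fresh. We make the renaming explicit. Without it, $\langle\exists x.x,\exists x.x\rangle$ would wrongly fail on a pair of different terms.

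### 3.2 Soundness, Completeness and Termination

Let $m$ be the size of $p$, including its definitions. The term $t$ is given as a graph in which equal subterms are shared, and $n$ is its number of nodes. The *width* $w$ of $p$ is the largest number of free variables of a subpattern, counting $x$ among those of $\exists x.q$. An *operation* is a table access with a key of $O(w+1)$ words, or an evaluation of a guard.

**Theorem 1 (Algorithmic Soundness and Completeness).** *There is a procedure* Match *with the following properties.*

1. *If it returns $\mathsf{success}(\sigma)$, then $p@\sigma\approx t$. If it returns $\mathsf{failure}$, then $t$ does not match $p$.*
2. *If $t$ matches $p$, it returns success.*
3. *If the backtracking machine succeeds or fails,* Match *returns the same result, including the substitution, in $O_w(mn^{w+1})$ operations.*
4. *If the search tree has no blocked leaf,* Match *terminates within the same bound, even if the tree is infinite.*

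For standard attributes, call a fragment *wild* if it has alternates and recursion, together with one of the following pairs.

| Pair of features | Condition |
|---|---|
| existentials and match constraints | any $d$ |
| existentials and guards | $d\ge1$ |
| match constraints and guards | $d\ge2$ |

**Theorem 2 (Decidability Boundary).** *Fix standard attributes.* Match *terminates on all inputs from every fragment that is not wild. On every wild fragment, matching is undecidable, even for $t=c$.*

Thus Match terminates on a fragment whenever any sound matcher does.

The *witnesses* of a derivation of $p@\sigma\approx t$ are the values of the free term variables of $p$ and the terms chosen by P-Exists. A witness is *invented* if it is not a subterm of $t$. The positive half of Theorem 2 rests on the following result, which also applies within wild fragments.

**Theorem 3 (Bounded Invention).** *Fix standard attributes. Suppose that $d\le1$, or that $p$ lacks at least one of guards, match constraints and recursion. Given $p$, $t$ and $b\in\mathbb N$, it is decidable whether $t$ matches $p$ by a derivation with at most $b$ distinct invented witnesses.*

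### 3.3 Tabulating the Search Tree

**Lemma 4 (Leaves).** *If the search tree has an accepting leaf with substitution $\sigma$, then $p@\sigma\approx t$. Conversely, if $p@\rho\approx t$, the tree has a blocked leaf, or an accepting leaf whose substitution, restricted to $\mathrm{fv}(p)$, is contained in $\rho$.*

The proof is in Appendix A.

To predict the machine we must retain the order of the leaves. A *summary* is a list of distinct substitutions with a mark $\mathsf{done}$, $\mathsf{blocked}$ or $\bot$.

Traverse the tree below $(\sigma,k)$ depth first, continuing past accepting leaves and stopping at a blocked one. Record the accepting substitutions, restricted to $\mathrm{dom}\,\sigma\cup\mathrm{fv}(k)$, and omit repetitions. Use the mark $\mathsf{done}$ if the tree is exhausted, $\mathsf{blocked}$ if the traversal is stopped, and $\bot$ if it never ends. Call the result $S(\sigma,k)$. Its list is finite, because variables are bound only to subterms of $t$ and their head operators.

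Write $s\sqsubseteq s'$ if $s=s'$, or if $s$ has mark $\bot$ and its list is a prefix of that of $s'$. Define $s\oplus s'$ to be $s$, unless $s$ has mark $\mathsf{done}$. In that case, append the new entries of $s'$ and take its mark. For a map $h$ from substitutions to summaries, put
$$([\sigma_1,\dots,\sigma_r],e)\rhd h=h(\sigma_1)\oplus\big(\cdots\oplus(h(\sigma_r)\oplus([\,],e))\big).$$
Both operations are monotone in both arguments. Consider the equations
$$
\begin{aligned}
S(\sigma,[\,])&=([\sigma],\mathsf{done}),\\
S(\sigma,a::k)&=S(\sigma,[a])\rhd\big(\sigma'\mapsto S(\sigma',k)\big)\qquad(k\ne[\,]),
\end{aligned}
$$
together with one equation for $S(\sigma,[a])$. Its right side is:

* $([\,],\mathsf{done})$ if the node rejects, and $([\,],\mathsf{blocked})$ if it blocks;
* the $\oplus$ of the summaries of the two children, for an alternate;
* $s\rhd(\sigma'\mapsto([\sigma'-z],\mathsf{done}))$ for an existential, where $s$ is the summary of the child and $\sigma'-z$ drops the fresh variable;
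* the summary of the only child otherwise.

Only finitely many unknowns are needed. A *goal* is a pair $(\sigma,k)$ in which $k$ is $[\mathsf{match}(q,u)]$, or a suffix of a list that replaces this action. Here $u$ is a subterm of $t$, and $q$ is a subpattern whose free variables have been renamed, not necessarily injectively.

Bindings outside $\mathrm{fv}(k)$ are carried along unchanged, so we omit them. We also identify goals that differ by an injective renaming. Every right side then refers only to goals. A goal is determined by one of $O(m)$ positions in $p$, a subterm $u$, and a renaming and partial assignment of at most $w$ variables.

**Lemma 5 (Summaries).** *On goals, $S$ is the least solution of these equations.*

The proof is in Appendix A.

There is also an unordered version. Let $R(\sigma,k)$ be the set of restricted substitutions at *all* accepting leaves below $(\sigma,k)$, together with the token $\mathsf{blocked}$ if any leaf is blocked. Read $\oplus$ as union. Read $s\rhd h$ as the union of the sets $h(\sigma')$ for $\sigma'\in s$, keeping the token if $s$ has it. Then $R$ is the least solution of the corresponding equations, as Appendix A also shows.

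**Lemma 6 (Tabulation).** *Both $S$ and $R$ can be computed on all goals in $O_w(mn^{w+1})$ operations.*

*Proof.* For $S$, give each goal a process that evaluates its right side from left to right and appends new entries to its own list. When it reaches the end of an unmarked list, it waits until that list grows or is marked. An unmarked list stands for a summary with mark $\bot$.

By monotonicity, the current table is always below the least solution. When no process can move, every equation holds. The table is then $S$, by Lemma 5.

Charge the work to reads of list entries and marks. In the equation for $a::k$, an entry read is determined by the goal's substitution $\sigma$, an intermediate result $\sigma'$, and possibly a final result $\sigma''$. These satisfy $\sigma\subseteq\sigma'\subseteq\sigma''$ and involve at most $w$ variables. Each variable is either never bound, or first bound at one of three stages to one of at most $n$ values. There are therefore at most $(3n+1)^w$ such triples. The other equations need only pairs.

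Summing over positions, subterms and renamings gives $O(mn\,w^w(3n+1)^w)$ operations. For $R$, processes read all their argument sets as these grow, without waiting for marks. The same count applies. ∎

### 3.4 Invented Witnesses

We prove Theorem 3 in two steps. The first removes the pattern language, and the second solves the constraints that remain.

Let $N$ be a finite set of *names*, treated as new constants. A map $\nu$ from names to terms over $\Sigma$ extends by substitution to terms over $\Sigma\cup N$. A *system* consists of finitely many guards over names and finitely many memberships $\xi\in L$. Here $\xi\in N$, and $L$ is a regular tree language over $\Sigma\cup N$.

A *solution* is a map $\nu$ that makes every guard true and satisfies $\nu(\xi)\in\nu(L)$ for every membership. A name may have several memberships, and $L$ may mention any name, including $\xi$.

#### 3.4.1 From Patterns to Systems

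**Lemma 7 (Reduction).** *From $p,t,b$ one can compute finitely many systems such that $t$ matches $p$ with at most $b$ distinct invented witnesses if and only if one of them has a solution. If $p$ has no guards, neither do the systems. If $p$ has no recursion or no match constraints, all their languages can be taken finite.*

*Proof.* Let $N$ contain a name $\xi_u$ for every subterm $u$ of $t$, and $b$ further names. Every system includes the memberships $\xi_u\in\{u\}$.

An *item* is a pair $(q,\eta)$, where $q$ is a subpattern and $\eta$ maps its free term variables to names and its free function variables to operators. We restrict $\eta$ silently when passing to a subpattern.

A *claim* is a pair $((q,\eta),\xi)$. It *holds* under $\nu$ if $q@\nu\eta\approx\nu(\xi)$ has a derivation in which P-Exists chooses only terms in $\nu(N)$. There are finitely many items, claims, and guard instances $g[\eta]$.

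Given a set $H$ of claims and a set $\Gamma$ of guard instances, form a regular tree grammar whose nonterminals are the items:
$$
\begin{aligned}
(x,\eta)&\to\eta(x)\\
(f(\bar q),\eta)&\to f((q_1,\eta),\dots,(q_\ell,\eta))\\
(F(\bar q),\eta)&\to\eta(F)((q_1,\eta),\dots,(q_\ell,\eta))&&\text{if the arity is }\ell\\
(q\,\|\,q',\eta)&\to(q,\eta)\ \mid\ (q',\eta)\\
(\exists x.q,\eta)&\to(q,\eta[x\mapsto\xi])&&\text{for each }\xi\in N\\
(P(\bar y),\eta)&\to(q_P,\{\bar x\mapsto\eta(\bar y)\})\\
(q;\mathsf{guard}(g),\eta)&\to(q,\eta)&&\text{if }g[\eta]\in\Gamma\\
(q;(q'\approx x),\eta)&\to(q,\eta)&&\text{if }((q',\eta),\eta(x))\in H.
\end{aligned}
$$
Let $L(I,H,\Gamma)$ be the language generated from the item $I$.

A *plan* consists of a set $\Gamma$ and a sequence of distinct claims $(I_1,\zeta_1),\dots,(I_r,\zeta_r)$, one of which has the form $((p,\eta),\xi_t)$. Its system contains the guards in $\Gamma$ and the memberships
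$$\zeta_j\in L(I_j,H_j,\Gamma),$$
where $H_j$ consists of the first $j-1$ claims. The ordering prevents a claim from being used to justify itself. There are finitely many plans.

Suppose that $\nu$ solves the system of a plan. Assume inductively that the claims in $H_j$ hold. Each production then mirrors a valid use of a declarative rule. By induction on grammar derivations, every $v\in L((q,\eta),H_j,\Gamma)$ yields a derivation of $q@\nu\eta\approx\nu(v)$ with choices in $\nu(N)$. The membership for $\zeta_j$ now shows that claim $j$ holds. Hence all claims hold, and $t$ matches $p$ with at most $b$ invented witnesses.

Conversely, take such a match. Bind any unbound free term variable to $t$, and any unbound free function variable to some operator. Choose $\nu$ so that $\nu(\xi_u)=u$ and $\nu(N)$ contains all witnesses. Let $\Gamma$ contain all guard instances true under $\nu$. List all claims that hold, in nondecreasing order of the least height of a derivation showing that they hold.

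Take a derivation of least height for claim $j$, and choose a name for each term selected by P-Exists. Cut off the second premises of P-MatchConstr. Each removed premise establishes a claim with a smaller height, which therefore belongs to $H_j$. What remains is a grammar derivation of some $v\in L(I_j,H_j,\Gamma)$ with $\nu(v)=\nu(\zeta_j)$. So $\nu$ solves the system.

Without guards, $\Gamma$ is empty. Without recursion, the grammars are acyclic and their languages are finite. Without match constraints, the grammars do not depend on $H$, so plans with the single claim $((p,\eta),\xi_t)$ suffice. Since $\nu(v)=t$ forces $v$ to have no more nodes than the tree $t$, we may discard all larger $v$. ∎

#### 3.4.2 Solving Systems

We use the standard constructions on tree automata [6] and two classical theorems.

* **Parikh's theorem** [7]. The vectors of symbol counts of a context-free language form a computable finite union of sets $\pi_0+\mathbb N\pi_1+\dots+\mathbb N\pi_\ell$. This applies to regular tree languages, written in prefix notation.
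* **The Bel'tyukov–Lipshitz theorem** [8, 9]. The existential theory of $(\mathbb N,0,1,+,\le,\mid)$ is decidable. Here $x\mid y$ means that $y=jx$ for some $j\in\mathbb N$.

**Lemma 8 (Solving).** *For standard attributes, solvability is decidable for systems without guards, for all systems if $d\le1$, and for systems whose languages are finite.*

*Proof.* Below, "guess" means trying finitely many possibilities. We treat the first two cases together.

*Ordering the names.* Guess which names have equal values and merge them. Relabeling preserves regularity. Then guess an enumeration $\xi_1,\dots,\xi_r$ of the remaining names. Call a solution *ordered* if its values are distinct and have nondecreasing sizes.

Any solution of a merged system gives a solution of the original system. Any solution of the original system gives an ordered solution for some guess. It therefore suffices to find a test that accepts if an ordered solution exists, and accepts only if some solution exists.

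*Sets of states.* Take the disjoint union of nondeterministic bottom-up automata for the languages, without $\varepsilon$-rules. Let $\delta_f$ be its transition function on sets of states, and let $\delta_\xi$ be the set of states at the leaf $\xi$.

Given $\nu$, let $\tau(u)$ be the set of states reachable on some $v$ with $\nu(v)=u$. Such a $v$ is either a name or has the same root operator as $u$. Hence
$$\tau(f(\bar u))=\delta_f(\tau(u_1),\dots,\tau(u_\ell))\ \cup\bigcup_{\nu(\xi)=f(\bar u)}\delta_\xi.\tag{1}$$
A membership $\xi\in L$ is satisfied exactly when $\tau(\nu(\xi))$ contains a final state of the automaton for $L$.

For each $i$, guess a set $X_i$ containing such a final state for every membership of $\xi_i$. Also guess a state $\kappa_i$ of the attribute automaton.

For a term $v$ over $\Sigma\cup\{\xi_1,\dots,\xi_{i-1}\}$, compute $X(v)$ bottom-up, using $\delta_f$ at operators and $X_j$ at the leaf $\xi_j$. Compute $\mathrm{st}(v)$ in the same way, using $\kappa_j$ at $\xi_j$. Let $D_i$ be the set of these terms whose root is in $\Sigma$ and which satisfy
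$$X_i\subseteq X(v)\cup\delta_{\xi_i},\qquad\mathrm{st}(v)=\kappa_i.$$
The language $D_i$ is effectively regular, and it mentions only earlier names. We establish two properties.

**(a)** *For any $v_i\in D_i$, the successive definitions $\nu(\xi_i)=\nu(v_i)$ satisfy all memberships, and $\mathrm{st}(\nu(\xi_i))=\kappa_i$.*

Assume that $X_j\subseteq\tau(\nu(\xi_j))$ for all $j<i$. By (1) and monotonicity of $\delta_f$, we have $X(v_i)\subseteq\tau(\nu(v_i))$. Also $\delta_{\xi_i}\subseteq\tau(\nu(\xi_i))$. Thus $X_i\subseteq\tau(\nu(\xi_i))$, which gives the memberships. The statement about $\mathrm{st}$ follows by the same induction. Unintended equalities between subterms do no harm, since they only add states in (1).

**(b)** *Every ordered solution arises in this way for some guess.*

Put $X_i=\tau(\nu(\xi_i))$ and $\kappa_i=\mathrm{st}(\nu(\xi_i))$. In $\nu(\xi_i)$, replace each maximal occurrence of a proper subterm that is the value of a name by that name. Call the result $v_i$. The replaced terms are smaller, so their names have indices below $i$.

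At every operator node of $v_i$ other than the root, the indexed union in (1) is empty. At the root it equals $\delta_{\xi_i}$, because the values are distinct. Therefore $X_i=X(v_i)\cup\delta_{\xi_i}$. Clearly $\mathrm{st}(v_i)=\kappa_i$, so $v_i\in D_i$.

*Arithmetic.* It remains to decide whether the $v_i$ can be chosen to make the guards true. Without guards, this asks whether every $D_i$ is nonempty.

If $d=1$, choose a nonconstant additive attribute $\alpha$. All other additive attributes are rational affine functions of it. If $d=0$, they are all constant, and we take $\alpha=0$. Put $z_i=\alpha(\nu(\xi_i))$.

The finite-state attributes of the names are fixed by the $\kappa_i$. Discard a guess that leaves a guard undefined. After clearing denominators and splitting truncated subtractions into cases, the guards form a quantifier-free linear formula in $\bar z$.

If $v_i$ has symbol counts $\pi$, additivity gives $z_i=\Lambda_\pi$, where
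$$\Lambda_\pi=\sum_{f\in\Sigma}\pi(f)\,\omega_\alpha(f)+\sum_{j<i}\pi(\xi_j)\,z_j .$$
For fixed $\pi$ this is an affine expression in $\bar z$ with coefficients in $\mathbb N$. It is also linear in $\pi$.

By Parikh's theorem, guess a component $\pi_0+\mathbb N\pi_1+\dots+\mathbb N\pi_\ell$ of the symbol counts of $D_i$. Given the earlier $z_j$, the values of $z_i$ attainable from this component are exactly
$$\Lambda_{\pi_0}+\sum_{h=1}^{\ell}j_h\Lambda_{\pi_h},\qquad j_1,\dots,j_\ell\in\mathbb N.$$
Each multiplier $j_h$ occurs in this one product and nowhere else. The condition is therefore equivalent to
$$\exists y_1\dots y_\ell.\quad z_i=\Lambda_{\pi_0}+\sum_hy_h\ \wedge\ \bigwedge_h\Lambda_{\pi_h}\mid y_h.\tag{2}$$
Conjoin (2) for all $i$ with the formula for the guards. By (b), an ordered solution makes one of these conjunctions satisfiable. Conversely, from a satisfying assignment we can choose $v_1,\dots,v_r$ in turn with the required counts, and (a) gives a solution. The Bel'tyukov–Lipshitz theorem decides the conjunction.

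*Finite languages.* Now let $d$ be arbitrary. Guess one element $v\in L$ for every membership $\xi\in L$, and unify the equations $\xi=v$, treating names as variables. If they are unifiable, their solutions are the ground instances of a most general unifier.

Guess the attribute state of each variable left free by the unifier. This fixes the states of all names. The additive attributes of the names are affine functions of those of the free variables. By Parikh's theorem, the vectors $\vec\alpha(u)$ of terms in a given state form an effectively Presburger-definable set. The free variables can be instantiated independently, so satisfiability of the guards is a sentence of Presburger arithmetic. ∎

Lemmas 7 and 8 prove Theorem 3.

### 3.5 The Matcher

**Lemma 9 (Decidable Patterns).** *For standard attributes, matching is decidable for patterns whose features form a fragment that is not wild. If $d\le1$, it is also decidable for patterns with no existential inside a definition.*

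*Proof.* Suppose first that $p$ has no alternates. Every applicable rule then has a premise for each immediate subpattern or called body. If a cycle of calls is reachable from the main pattern, there is no finite derivation. Otherwise we inline the definitions and continue with a pattern without recursion.

Suppose next that no existential occurs inside a definition. Each occurrence of an existential is used at most once in a derivation. We may therefore take $b$ to be $|\mathrm{fv}(p)|$ plus the number of existentials. Theorem 3 applies: a pattern with alternates, recursion, guards and match constraints is covered by the present lemma only when $d\le1$.

In the remaining case, $p$ has alternates, recursion and existentials. Since it is not wild, it has no match constraints, and either it has no guards or $d=0$. Without match constraints, every term on the right of a judgment in a derivation is a subterm of $t$.

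Choose a representative term for every reachable state of the attribute automaton. Throughout the derivation, replace each invented witness by the representative of its state. Uses of P-Var concern subterms of $t$ and are unaffected. Any guards keep their values, because additive attributes are constant when $d=0$. So we may take $b$ to be the number of states, and Theorem 3 applies again. ∎

The procedure Match runs the following stages.

1. Compute $S$ at the root. If its list is nonempty, return success with the first entry. If it is $([\,],\mathsf{done})$, return failure.
2. Compute $R$ at the root. If it contains a substitution, return success with one. If it is empty, return failure.
3. If the attributes are standard and Lemma 9 covers $p$, decide whether a match exists. Return failure if none does.
4. Enumerate declarative derivations until one concludes $p@\sigma\approx t$, and return success with $\sigma$.

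*Proof of Theorem 1.* Stages 1 and 2 report success only from accepting leaves. They report failure only when the tree has no accepting or blocked leaf. Both are sound by Lemma 4. Stages 3 and 4 are sound by construction.

The first three stages terminate, and the fourth finds a derivation if there is one. This gives completeness.

By the definition of $S$, the machine succeeds with $\sigma$ exactly when the root's list starts with $\sigma$. It fails exactly when the root's summary is $([\,],\mathsf{done})$. In both cases stage 1 returns its result. If there is no blocked leaf, stage 2 returns at the latest. Lemma 6 gives the bounds. ∎

When Lemma 9 applies, stage 4 is entered only if a match exists. This proves the termination half of Theorem 2.

### 3.6 Wild Fragments

We give one reduction for each row of the table. All three use $t=c$. Each definition calls only itself and earlier definitions, so it can also be written with the $\mu$-binders of [1].

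**Existentials and match constraints.** We reduce from Post's correspondence problem [10]. Given pairs $(\gamma_i,\gamma'_i)$ of nonempty binary words, it asks for a nonempty sequence of indices on which the two concatenations agree. This problem is undecidable.

Represent letters and indices by distinct closed terms. Put $\varepsilon\cdot q=q$ and $(a\gamma)\cdot q=\langle a,\gamma\cdot q\rangle$, and abbreviate $\langle q,\langle q',q''\rangle\rangle$ by $[q,q',q'']$. Let $\ast$ be the recursive pattern that matches every term, with one alternate $f(\ast,\dots,\ast)$ for each $f\in\Sigma$. Define
$$\mathit{All}_q=c\,\|\,\langle q,\mathit{All}_q\rangle,\qquad\mathit{Some}_q=\langle q,\ast\rangle\,\|\,\langle\ast,\mathit{Some}_q\rangle,$$
with the free variables of $q$ as parameters. Let
$$
\begin{aligned}
q_1&=\Vert_i\ \exists x.[\,i,\langle\gamma_i\cdot x,\ast\rangle,\langle x,\ast\rangle],\\
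q_2&=\Vert_i\ \exists x.[\,i,\langle\ast,\gamma'_i\cdot x\rangle,\langle\ast,x\rangle],\\
q_3&=[\ast,\ast,\langle c,c\rangle]\ \|\ \exists x.\big([\ast,\ast,x];(\mathit{Some}_{[\ast,x,\ast]}\approx y)\big),\\
q_4&=\exists x.[\ast,\langle x,x\rangle,\ast],\\
p&=c;(\mathit{All}_{q_1}\approx y);(\mathit{All}_{q_2}\approx y);(\mathit{All}_{q_3}\approx y);(\mathit{Some}_{q_4}\approx y).
\end{aligned}
$$
In a match, $q_1$ and $q_2$ make $y$ a list of entries $[i,\langle\gamma_i\cdot u,\gamma'_i\cdot u'\rangle,\langle u,u'\rangle]$. By $q_3$, the third component of each entry is $\langle c,c\rangle$ or the second component of some entry.

Start at the entry supplied by $q_4$ and follow these links. Sizes strictly decrease, so we reach $\langle c,c\rangle$. The indices visited form a solution. Conversely, a solution gives a suitable list, with one entry for each nonempty suffix of its index sequence.

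Each path of a derivation here involves $y$ and at most one use of P-Exists. So the total bound $b$ in Theorem 3 cannot be replaced by a bound of two along each path, even without guards.

**Additive coordinates.** For the other two reductions, note that $\vec\beta=\vec\alpha(\langle u,s\rangle)-\vec\alpha(u)-\vec\alpha(s)$ is a constant. Put $B(u)=\vec\alpha(u)+\vec\beta$. Then
$$B(\langle u,s\rangle)=B(u)+B(s),$$
and the vectors $B(u)$ span a space of dimension at least $d$. Any rational linear comparison among coordinates of the vectors $B(x)$ can be written as a guard, by clearing denominators and moving negative terms across.

**Existentials and guards, $d\ge1$.** Choose a term $e$ and a rational linear functional $\lambda$ with $\lambda B(e)=1$. Nested pairs of copies of $e$ realize every positive integer as a value of $\lambda B$.

Encode a configuration of a deterministic two-counter machine by three positive integers: its state, and each counter plus one. There are guards $\mathit{init}$, $\mathit{halt}$ and $\mathit{step}$ that express the initial configuration, halting, and the successor relation on the values $\lambda B$. Define
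$$P(\bar x)=\big(c;\mathsf{guard}(\mathit{halt}(\bar x))\big)\ \|\ \exists\bar x'.\big(P(\bar x');\mathsf{guard}(\mathit{step}(\bar x,\bar x'))\big).$$
A derivation for $P(\bar x);\mathsf{guard}(\mathit{init}(\bar x))$ against $c$ follows the run of the counter machine, and every halting run gives such a derivation. Halting is undecidable [11].

**Match constraints and guards, $d\ge2$.** Choose terms $e_1,e_2$ with $B(e_1),B(e_2)$ linearly independent. Choose rational functionals with $\lambda_iB(e_j)=1$ for $i=j$ and $0$ otherwise. Define
$$E=e_1\,\|\,\langle e_2,E\rangle,\qquad M(x)=c\,\|\,\langle x,M(x)\rangle.$$
The constraints $E\approx x$ and $M(x)\approx y$ give
$$B(x)=B(e_1)+iB(e_2),\qquad B(y)=B(c)+jB(x),$$
and every pair $i,j\in\mathbb N$ can occur. A guard can read all three of
$$i=\lambda_2B(x),\qquad j=\lambda_1(B(y)-B(c)),\qquad ij=\lambda_2(B(y)-B(c)).$$
Rewrite a Diophantine equation over $\mathbb N$ as a conjunction of linear equations and equations $z=z'z''$. Attach to the pattern $c$ one copy of the two constraints, on fresh free variables, for each unknown and each product. An unknown is represented by the value $i$ of its copy.

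A final guard states the linear equations. For each product it also equates $i,j,ij$ with $z',z'',z$. The term $c$ matches exactly when the equation is solvable, which is undecidable by Matiyasevich's theorem [12].

This completes the proof of Theorem 2. ∎

The last reduction has no existentials, so it has a known bound on its witnesses. Theorem 3 therefore fails for unrestricted patterns whenever $d\ge2$.

## 4 Use of the Matcher and Limitations

### 4.1 Rewriting and Alternative Witnesses

The table of Lemma 6 covers all nodes of the graph at once. Since it preserves the machine's first answer, using it does not change which substitution a rewrite rule receives. It also diagnoses runs that do not return. The root's summary is $([\,],\mathsf{blocked})$ exactly when the machine gets stuck, and $([\,],\bot)$ exactly when it diverges.

Cutler et al. observe that their machine misses valid substitutions other than its first. If no leaf is blocked, Lemma 4 shows that the valid substitutions are exactly the extensions of those in $R$.

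In any fragment that is not wild, we can also check a proposed $\sigma$ with domain $\mathrm{fv}(p)$. Pair $p$ with its free variables, and pair $t$ with their values. For a function variable, use $F(c,\dots,c)$ in the pattern and $\sigma(F)(c,\dots,c)$ in the term.

### 4.2 Limitations

The polynomial bound covers stages 1 and 2. We claim no efficiency for stages 3 and 4. Outside Lemma 9, completeness may rest on enumeration, and Match may then run forever on a term that does not match.

The classification concerns standard attributes. It does not cover height, for example, or shapes that take unboundedly many values and are not additive. Unlike the soundness proof in [1], our proofs have not been mechanized.

## 5 Related Work

The calculus, both semantics, and the soundness of backtracking are due to Cutler et al. [1]. Lemma 4 is a form of their argument for the whole search tree. We know of no earlier completeness theorem or decidability classification for CorePyPM.

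Section 3.3 adapts established techniques. These are tabling [2], lists of successes [13], stream semantics for Prolog [14], and Kahn's process networks [15]. Fujinami and Hasuo [16] give memoized regular-expression matchers that agree with a backtracking algorithm. Our summaries also account for nonlinear bindings, blocked runs and divergence.

The closest relatives of our systems are rigid tree automata [3] and tree automata with global constraints [4, 5], in which designated subterms must be equal. Barguñó et al. [5] decide emptiness when counts of states are compared with constants, and show that comparing counts with one another is undecidable. Lemma 8 permits arbitrary linear comparisons of one additive measure, taken on finitely many named terms that may occur inside each other.

Unrestricted equality tests in tree automata are undecidable by work of Mongy (see [6]). Our first reduction is in that tradition, and the second is the usual simulation of a counter machine. Restricting the number of invented values is an idea from database theory [17].

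Replacing an iterated loop of variable weight by a divisibility is a known device. Haase et al. [18] use it for parametric one-counter automata, and Lin and Majumdar [19] for classes of quadratic word equations. Our third reduction is in the spirit of Büchi and Senger's [20] use of separate letter counts to define multiplication in word equations.

What we add is the passage from recursive patterns and cyclic membership constraints to the triangular form (2), and the resulting boundary between one and two additive measures. For words, a recent preprint [21] reports that equations are already undecidable with length as the only measure.

## A Technical Appendix

### Proof of Lemma 4

Say that $\rho$ *satisfies*

* $\mathsf{match}(q,u)$ if $q@\rho\approx u$;
* $\mathsf{constr}(q,x)$ if $q@\rho\approx\rho(x)$;
* $\mathsf{guard}(g)$ if $g$ is true under $\rho$;
* $\mathsf{check}(x)$ if $\rho(x)$ is defined.

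Let $\sigma$ be the full substitution at an accepting leaf. It extends every substitution on the path to that leaf. Working backward along the path, $\sigma$ satisfies every pending action.

Indeed, a removed action was true under a substitution that $\sigma$ extends. A $\mathsf{constr}(q,x)$ action was replaced using the value $\sigma(x)$. Every other replaced action follows from its replacements by the corresponding declarative rule. For P-Exists the witness is $\sigma(z)$, which is defined because of $\mathsf{check}(z)$. At the root we obtain $p@\sigma\approx t$.

Conversely, let $p@\rho\approx t$, with $\rho$ restricted to $\mathrm{fv}(p)$. We descend from the root, maintaining an extension $\rho'$ of $\rho$. It contains the current substitution and satisfies all pending actions, with a chosen derivation for each $\mathsf{match}$ and $\mathsf{constr}$ action.

At an alternate, take the child used by the chosen derivation. At an existential, extend $\rho'$ by mapping the fresh variable to the chosen witness. In the other cases, pass to the premises, if there are any.

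No step rejects. Bindings and operators agree with $\rho'$, and a guard that is true under $\rho'$ is true or undefined under a smaller substitution.

Consider twice the total size of the chosen derivations, plus the number of pending actions other than $\mathsf{match}$. This quantity decreases at each step. The path therefore ends at a blocked leaf, or at an accepting leaf whose substitution is contained in $\rho'$. ∎

### Proof of Lemma 5 and its Unordered Version

The tree below $(\sigma,a::k)$ is obtained from the tree below $(\sigma,[a])$ by replacing each accepting leaf $\sigma'$ with the tree below $(\sigma',k)$. Fresh variables introduced while processing $a$ are not consulted by $k$.

Suppose the traversal reaches a second such leaf with the same restricted substitution. The tree attached at the first was then finite and had no blocked leaf. The second attached tree is the same up to local names, so its traversal also finishes, and it adds no entry. Removing repetitions from $S(\sigma,[a])$ is thus harmless, and $S$ satisfies the equation for $a::k$. The other equations follow directly from the children of the root.

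For leastness, let $S_j$ be the summary after visiting at most $j$ nodes, with mark $\bot$ if the traversal has not yet ended. Since lists are finite, $S_j(\sigma,k)=S(\sigma,k)$ for all large $j$. Let $S'$ be any solution. We prove $S_j(\sigma,k)\sqsubseteq S'(\sigma,k)$ by lexicographic induction on $(j,|k|)$.

The cases $j=0$ and $k=[\,]$ are immediate. For a single action, $S_j(\sigma,[a])$ is below the right side of its equation evaluated at $S_{j-1}$. For a longer list, the first $j$ nodes include at most $j$ nodes of the outer tree and at most $j$ nodes of each attached tree. Hence
$$S_j(\sigma,a::k)\ \sqsubseteq\ S_j(\sigma,[a])\rhd\big(\sigma'\mapsto S_j(\sigma',k)\big).$$
Both action lists on the right are shorter. In each case, the induction hypothesis and monotonicity give the required inequality.

For $R$, the same decomposition of the tree shows that the equations hold. Let $R_j$ collect the results of the leaves at depth less than $j$. The same induction, with inclusion in place of $\sqsubseteq$, places $R_j$ below every solution. Since $R=\bigcup_jR_j$, it is the least solution. ∎
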